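# Dimension-Free Barrier Certificates for Stochastic Reach-Avoid Verification: A Sharp Square-Root Degree Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the worst-case degree of polynomial barrier functions for infinite-horizon reach-avoid verification of discrete-time polynomial systems with bounded disturbances. Let the safe and target sets be described by $m$ polynomial inequalities. Suppose that, with probability $\delta$ above the required threshold, the target is safely reached within $T$ steps with clearance $\eta$. Suppose also that the constraint polynomials, composed with the first $T+1$ iterates, are bounded by one through sum-of-squares (SOS) certificates of degree $\Delta$. We construct a time-invariant barrier function of degree $O\big(\Delta\sqrt{mT}\,\eta^{-1}\log^4(2mT/\eta\delta)\big)$, independent of the state dimension $n$. Its three constraints that do not involve the initial set have SOS certificates of the same degree. We show that degree $\Omega(\Delta\sqrt{mT}/\eta)$ is necessary in the worst case. We also certify the initial constraint when the computational domain is a cube and the initial set has Euclidean radius $\rho$ and is described by concave quadratics. In that setting, for fixed large $\Delta$ and small $\eta,\delta$, the worst-case level of the whole SOS program is $\widetilde\Theta(\sqrt{mT}+\rho^2)$. The program therefore has size polynomial in $n$ when the other parameters are fixed.

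## 1 Introduction

Reach-avoid verification asks whether a stochastic system enters a target set, without first leaving a safe set, with at least a prescribed probability. Grid-based methods answer this question with explicit error bounds, but their size is exponential in the state dimension $n$ [6]. Barrier functions replace the grid by a few functional inequalities [5]. For polynomial systems, these inequalities lead to an SOS program whose size at level $\ell$ is $n^{O(\ell)}$. This is the main reason to hope that barrier methods scale.

A series of converse theorems has shown that the approach loses nothing in principle [2, 3, 1]. In the latest, Xue [1] proves that the SOS program is feasible at some level whenever the specification holds with a strict margin and the transition kernels are uniformly absolutely continuous. The proof passes through the theorems of Egoroff, Stone–Weierstrass and Putinar, and gives no bound on the level. If the level has to grow linearly with $n$, the program is exponentially large, like a grid. Completeness alone therefore leaves the scalability question open.

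We answer that question. The worst-case degree of a barrier function is

$$\widetilde\Theta\big(\Delta\sqrt{mT}/\eta\big),$$

and it does not involve $n$. Here $m$ counts the constraints, $T$ is a time by which the specification is met with a probability margin, and $\eta$ is the clearance of the successful trajectories. The parameter $\Delta$ is the degree needed to certify that the constraint polynomials stay bounded by one along the iterates. For example, $\Delta=2$ for affine systems that preserve a ball and have quadratic constraints.

The proof does not approximate the value function as a function of $n$ variables. It builds a polynomial payoff for each disturbance realization from univariate polynomials in the constraint values. The barrier inequalities are certified one realization at a time and then averaged.

The contributions are as follows.

1. Under a margin assumption and a normalization assumption, we construct a barrier function of the above degree. Three of its four constraints receive SOS certificates of the same degree, and so does the fourth, up to a factor of two, for a single initial state (Theorem 1).
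2. On a cube, we certify the fourth constraint for initial sets described by concave quadratics. The additional level is nearly linear in their squared Euclidean radius (Theorem 2). On a cube, certified one-step bounds can also replace the normalization assumption (Theorem 3).
3. We prove worst-case lower bounds that match the barrier degree jointly in $\Delta,m,T,\eta$, and the level in $\rho$ (Theorem 4). They hold for systems with bounded transition densities.

For nonlinear systems, $\Delta$ can be exponential in $T$. Theorem 4 shows that exponential growth of the barrier degree is unavoidable already for quadratic dynamics.

### Related Work

Converse theorems for reach-avoid verification were proved for one initial state in [2], for compact initial sets in [3], for continuous and polynomial barrier functions in [1], and for stochastic differential equations in [4]. They are existence results. Effective versions of Putinar's theorem [7] give degree bounds [8, 9] and convergence rates for dynamical problems [10], with constants that depend on the dimension or on the description of the sets. Dimension-free guarantees are known for some static problems, including optimization over the simplex [11] and SOS relaxations of specially structured polynomials [12]. We know of no earlier dimension-free converse theorem for general polynomial systems.

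Several tools come from complexity theory. The square root is the one in the approximate degree of OR [14] and in approximate inclusion–exclusion [15]. We use the approximation of the exponential in [16] and the amplification of step polynomials in [17]. The partition of unity in Section 4 is an SOS version of Maurey's empirical method [13], related to the multinomial argument in [11]. The lower bounds transfer results of [18, 19, 21, 22] to dynamical systems, using the duality between approximate degree and moment matching [20].

Section 2 states the problem. Section 3 constructs the barrier function, and Section 4 completes the SOS certificate. Section 5 proves the lower bounds, Section 6 gives examples, and Section 7 concludes.

Constants in $O(\cdot)$ and $\Omega(\cdot)$, and constants named $C$ or $c$, are absolute. A tilde hides logarithms of the parameters. The *coefficient norm* of a polynomial is the sum of the absolute values of its coefficients.

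## 2 Preliminaries

### 2.1 Discrete-Time Stochastic Systems

Consider

$$x_{k+1}=f(x_k,\theta_k),\qquad x_k\in\mathbb R^n, \tag{1}$$

with i.i.d. disturbances $\theta_k\in\Theta$. For a realization $\pi=(\theta_0,\theta_1,\dots)$, let $\phi^\pi_x(k)$ be the $k$-th iterate from $x$. Write $(Pp)(x)=\mathbb E\,p(f(x,\theta))$.

**Assumption 1.**

1. The map $f(\cdot,\theta)$ is polynomial of bounded degree, with coefficients that are bounded and measurable in $\theta$.
2. The computational domain $\widehat{\mathcal X}=\{x: g(x)\ge0,\ g\in G\}$ is compact, where $G$ is a finite set of polynomials.
3. The safe and target sets are
$$\mathcal X=\{x\in\widehat{\mathcal X}: h_j(x)>0,\ j\in J_s\},\qquad \mathcal X_r=\{x\in\mathcal X: h_j(x)>0,\ j\in J_r\}.$$
Here the $h_j$ are polynomials, $J_s$ and $J_r$ are disjoint and nonempty, and $m=|J_s|+|J_r|$.
4. We have $f(\mathcal X,\Theta)\subseteq\widehat{\mathcal X}$. The initial set $\mathcal X_0\subseteq\mathcal X\setminus\mathcal X_r$ is nonempty and compact.

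The *ball* means $G=\{1-\|x\|_2^2\}$, and the *cube* means $G=\{1-x_i^2\}_{i\le n}$. In [1], the safety inequalities themselves confine the state. We also allow $\widehat{\mathcal X}$ to act as an a priori bound on it.

Let $\tau$ be the first time at which the trajectory is in $\mathcal X_r$ without having left $\mathcal X$. Put $\mathbb P_{\rm RA}(x)=\mathbb P(\tau<\infty)$. Given $\epsilon\in(0,1)$, the problem is to certify $\mathbb P_{\rm RA}\ge\epsilon$ on $\mathcal X_0$.

### 2.2 Barrier Functions and SOS Certificates

A polynomial $p$ is a *barrier function* if, for some $\gamma\in(0,1)$,

$$p\ge\epsilon\ \text{on }\mathcal X_0,\quad p\le\gamma Pp\ \text{on }\mathcal X\setminus\mathcal X_r,\quad p\le1\ \text{on }\mathcal X_r,\quad p\le0\ \text{on }\widehat{\mathcal X}\setminus\mathcal X. \tag{2}$$

Then $\gamma^kp(x_k)$, stopped on leaving $\mathcal X\setminus\mathcal X_r$, is a bounded submartingale. Hence $\mathbb P_{\rm RA}\ge\epsilon$ on $\mathcal X_0$ [2]. The condition on $\tilde v$ in [1] has an additional constant $\beta\ge0$. The substitution $p=((1-\gamma)\tilde v+\beta)/(1-\gamma+\beta)$ removes it without changing any degree.

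Let $\mathcal M_\ell(G)$ be the cone of sums $\sigma_0+\sum_{g\in G}\sigma_gg$ with SOS multipliers, in which every term has degree at most $\ell$. Let $G_0$ describe $\mathcal X_0$. The *SOS program of level $\ell$* asks for $p$ such that

$$\begin{aligned}
p-\epsilon&\in\mathcal M_\ell(G\cup G_0), &&&\text{(3a)}\\
\gamma Pp-p&\in\mathcal M_\ell(G\cup\{h_i\}_{i\in J_s}\cup\{-h_j\}), &&j\in J_r, &\text{(3b)}\\
1-p&\in\mathcal M_\ell(G\cup\{h_j\}_{j\in J_r}), &&&\text{(3c)}\\
-p&\in\mathcal M_\ell(G\cup\{-h_j\}), &&j\in J_s. &\text{(3d)}
\end{aligned}$$

With a ball, one safety inequality and one target inequality, this is the program used in the examples of [1]. Its Gram matrices have order at most $(n+1)^\ell$.

We write $a\preceq_\ell b$ if $b-a\in\mathcal M_\ell(G)$, and $|a|\preceq_\ell b$ if $\pm a\preceq_\ell b$. We say so when further constraints are used. The following rules hold for every set of constraints.

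**Lemma 1.**

1. Inequalities of level $\ell$ can be added and integrated. Multiplication by an SOS polynomial raises the level by its degree.
2. If $|a|,|b|\preceq_\ell1$, then $a^2\preceq_{3\ell}1$ and $|ab|\preceq_{3\ell}1$.
3. Let $\alpha\preceq_\ell a\preceq_\ell\alpha'$ for constants $\alpha<\alpha'$. If $Q$ is univariate of degree at most $k$, $k\ge1$, and $Q\ge0$ on $[\alpha,\alpha']$, then $Q(a)\succeq_{3k\ell}0$.
4. Let $a$ and $b$ be confined to intervals as in rule 3. If $Q(s,t)$ has degree at most $k$ in each variable and $|Q|\le\zeta$ on their product, then $|Q(a,b)|\preceq_{O(k\ell)}4(k+1)^2\zeta$.

*Proof.* A convex set in finite dimension contains the mean of every integrable random vector with values in it. This gives rule 1. Rule 2 follows from
$$2(1-a^2)=(1+a)^2(1-a)+(1-a)^2(1+a),$$
$$2(1\pm ab)=(a\pm b)^2+(1-a^2)+(1-b^2).$$
For rule 3, rescale to $[-1,1]$. The Markov–Lukács theorem gives $Q=\sigma_0+\sigma_1(1-t^2)$ with terms of degree at most $k+1$, and rule 2 applies. For rule 4, expand $Q$ in products of Chebyshev polynomials. Each coefficient is at most $4\zeta$ in absolute value, and rules 2 and 3 bound each product by one. ∎

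### 2.3 Margins and Normalization

Fix $T\ge1$ and $\eta\in(0,1]$. Call $\pi$ *successful from $y$* if, for some $k_*\le T$,

$$h_j(\phi_y^\pi(k))\ge\eta\quad(j\in J_s,\ 0\le k\le k_*),\qquad h_j(\phi_y^\pi(k_*))\ge\eta\quad(j\in J_r).$$

Let $\mathbb P_{T,\eta}(y)$ be the probability of this event.

**Assumption 2.** For some $\delta>0$, we have $\mathbb P_{T,\eta}\ge\epsilon+\delta$ on $\mathcal X_0$.

This is a quantitative form of the strict margin in [1].

**Lemma 2.** If $\mathbb P_{\rm RA}>\epsilon$ on $\mathcal X_0$, then Assumption 2 holds for some $T,\eta,\delta$. It holds for given $T,\eta,\delta$ if $\mathbb P(\tau\le T)\ge\epsilon+2\delta$ and $\min_{j\in J_s}h_j\ge\eta$ on $\mathcal X_0$, and

$$\mathbb P\big(0<h_j(f(x,\theta))<\eta\big)\le\frac{\delta}{mT}\qquad\text{for all } j\text{ and all }x\in\mathcal X\setminus\mathcal X_r. \tag{4}$$

*Proof.* The first claim uses a compactness argument, as in [3]. Let $q_k(y)$ be the probability of success within $k$ steps with the strict inequalities $h_j>1/k$. By Fatou's lemma, $q_k$ is lower semicontinuous, and $q_k\uparrow\mathbb P_{\rm RA}$. The increasing open sets $\{q_k>\epsilon+1/k\}$ cover $\mathcal X_0$, so one of them contains it. The second claim is a union bound over times and constraints. ∎

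Uniform absolute continuity gives (4) for small $\eta$. There is also a dimension-free criterion. Let $\theta$ be log-concave, for instance uniform on a convex body. Let each $h_j(f(x,\cdot))$ be a polynomial of degree at most $r$ with second moment at least $s^2$. The Carbery–Wright inequality [23] bounds the left side of (4) by $Cr(\eta/s)^{1/r}$.

**Assumption 3.** For some $\Delta\ge2$, we have $|h_j(\phi^\pi_x(k))|\preceq_\Delta1$ as polynomials in $x$, for all $j$, all $\pi$ and $0\le k\le T+1$.

The iterates here are not stopped when they leave $\mathcal X$. Dividing the $h_j$ by a constant changes neither the sets nor the program, but it divides $\eta$ by that constant. On the ball and the cube, every system can be normalized in this way.

**Proposition 1.** Let $A,D\ge1$, and suppose that one of the following holds.

1. The domain is the cube or the ball. All $f_i(\cdot,\theta)$ and $h_j$ have degree at most $D$, with coefficient norms at most $A$ and $1$, respectively.
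2. The domain is the ball, and $f(x,\theta)=\sum_{l\le D}F_l(\theta)x^{\otimes l}$ with $\sum_l\|F_l(\theta)\|_{\rm op}\le A$. Moreover, $h_j=x^\top Q_jx+b_j^\top x+c_j$ with $\|Q_j\|_{\rm op}+\|b_j\|_2+|c_j|\le1$.

Then Assumption 3 holds with $\Delta=2D^{T+2}$ after dividing the $h_j$ by $A^{2(T+1)D^{T+1}}$.

*Proof.* Put $a_0=1$ and $a_{k+1}=Aa_k^D$.

In case 1, $h_j(\phi_x^\pi(k))$ has degree at most $D^{k+1}$ and coefficient norm at most $a_k^D$. A monomial $v$ of degree $r$ satisfies $v^2\preceq_{2r}1$ by telescoping over its factors. Hence $|v|\preceq_{2r}1$, because $2(1\pm v)=(1\pm v)^2+1-v^2$.

In case 2, induction gives $\|\phi_x^\pi(k)\|_2^2\preceq_{2D^k}a_k^2$. The induction uses $\|v^{\otimes l}\|_2^2=\|v\|_2^{2l}$. It also uses the operator-norm bound and convexity of the squared norm, both of which are nonnegative quadratic forms and hence SOS. It follows that $|h_j(\phi_x^\pi(k))|\preceq_{2D^k}a_k^2$. ∎

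## 3 Dimension-Free Barrier-like Conditions

The payoff of a trajectory is a sum of products of indicators. Approximating each factor separately would cost a degree proportional to $mT$. We instead write products as exponentials of sums. On an interval of length $b$, the exponential can be approximated with degree about $\sqrt b$. The next lemma makes this compatible with SOS certificates.

**Lemma 3.** Let $\zeta\in(0,1/2]$.

1. Let $I_0,I_1\subseteq[-1,1]$ be closed sets at distance at least $\alpha\in(0,1]$. There is a polynomial $Q$ of degree $O(\alpha^{-1}\log(1/\zeta))$ with $0\le Q\le1$ on $[-1,1]$, $Q\le\zeta$ on $I_0$, and $Q\ge1-\zeta$ on $I_1$.
2. For $b\ge1$ there are polynomials $E,R$ of degree at most $k=O(\sqrt b\log(2b/\zeta))$ such that $E$ is a square and $R(t)/t$ is an SOS polynomial. On $[0,b]$,
$$E\le1,\quad R\le\min\{t,1\},\quad |E-e^{-t}|\le\zeta,\quad |R-1+e^{-t}|\le\zeta.$$
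Moreover, all polynomials $s,t$ with $0\preceq_\ell s,t\preceq_\ell b$ satisfy
$$|E(s+t)-E(s)+R(t)E(s)|\preceq_{O(k\ell)}\zeta. \tag{5}$$

*Proof.* For part 1, Jackson's theorem gives a polynomial of degree $O(1/\alpha)$ with values in $[0,1]$ that is at most $2/5$ on $I_0$ and at least $3/5$ on $I_1$. Compose it with $u\mapsto\mathbb P(\mathrm{Bin}(r,u)\ge r/2)$, where $r=O(\log(1/\zeta))$.

For part 2, we use [16, Theorem 4.1]: on $[0,b]$, the function $e^{-t}$ is within $\xi$ of a polynomial of degree $O\big(\sqrt{\max\{b,\log(1/\xi)\}\log(1/\xi)}\big)$. Let $E_0$ be within $\xi$ of $e^{-t/2}$ on $[0,2b]$, and put
$$E=\Big(\frac{E_0}{1+\xi}\Big)^2,\qquad R(t)=\frac{t}{1+4b\xi}\int_0^1E(ut)\,du.$$
The integral is a nonnegative univariate polynomial, so it is SOS. On $[0,2b]$ we have $E\le1$ and $|E-e^{-t}|\le4\xi$. On $[0,b]$ we therefore have $R\le\min\{t,1\}$ and $|R-1+e^{-t}|\le8b\xi$.

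The expression in (5) vanishes for the exact exponentials, so its absolute value is at most $16b\xi$ on $[0,b]^2$. Lemma 1(4) certifies the bound $64b(k+1)^2\xi$. This is at most $\zeta$ for $\xi=c(\zeta/b)^4$. ∎

If $t$ is an SOS polynomial, then so is $R(t)$. This will allow us to multiply certified inequalities without leaving the quadratic module.

**Theorem 1 (Dimension-free barrier functions).** Suppose that Assumptions 1–3 hold, and let $\gamma=1-\delta/(4T)$. There is an integer

$$d\le C\,\frac{\Delta\sqrt{mT}}{\eta}\,\log^4\frac{2mT}{\eta\delta}$$

and a barrier function $p$ of degree at most $d$ that satisfies (3b)–(3d) at level $d$. If $\mathcal X_0=\{y\}$ and $G_0=\{\pm(x_i-y_i)\}_{i\le n}$, then (3a) holds at level $2d$.

*Proof.*

**Step 1: Construction.** Let $\zeta=c(\eta\delta/mT)^4$ and $\lambda=\log(1/\zeta)$, with $c$ so small that

$$200\lambda^2mT^2\zeta\le\eta\delta^2. \tag{6}$$

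In particular, $\lambda\ge5$ and $e^{-\lambda(1-3\zeta)}\le2\zeta$.

Squaring a polynomial from Lemma 3(1) gives a square $S$ of degree $O(\lambda/\eta)$ with
$$S\le1\ \text{on }[-1,1],\qquad S\ge1-\zeta\ \text{on }[-1,0],\qquad S\le\zeta\ \text{on }[\eta/2,1].$$
Let $(E_1,R_1)$ and $(E_2,R_2)$ come from Lemma 3(2) with $b=\lambda m$ and $b=\lambda(2T+2)$, respectively. Define
$$w_s=\lambda\sum_{j\in J_s}S(h_j),\qquad w_r=\lambda\sum_{j\in J_r}S(h_j).$$

Fix $\pi$, and regard $x_k=\phi_x^\pi(k)$ as a polynomial in $x$. Put
$$t_{2k}=\lambda R_1(w_s(x_k)),\qquad t_{2k+1}=\lambda E_1(w_r(x_k)),\qquad z_i=\sum_{l<i}t_l.$$
Thus $t_{2k}$ is close to $\lambda$ when a safety constraint is violated at time $k$. Likewise, $t_{2k+1}$ is close to $\lambda$ when the target constraints hold with clearance. Finally, put

$$W_i=R_2(t_i)E_2(z_i),\qquad F(x,\pi)=\sum_{k=0}^T\gamma^kW_{2k+1},\qquad p=\mathbb E_\pi F-\frac\delta4.$$

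All of $t_i,z_i,W_i,F$ are SOS. By Assumption 3 and Lemma 1(3),
$$0\preceq w_s(x_k),\,w_r(x_k)\preceq\lambda m,\qquad 0\preceq t_i\preceq\lambda.$$

Each inequality below applies Lemma 1(3) or (5) at most once in each of the three layers $S$, $(E_1,R_1)$ and $(E_2,R_2)$. Apart from sums, it then uses a bounded number of multiplications by SOS polynomials from these layers. Its level is therefore

$$O\Big(\Delta\cdot\frac\lambda\eta\cdot\sqrt m\,\lambda^{3/2}\cdot\sqrt T\lambda^{3/2}\Big),$$

uniformly in $\pi$. We take $d$ of this order and omit the subscripts.

**Step 2: Target-set condition.** By (5), $|E_2(z_{i+1})-E_2(z_i)+W_i|\preceq\zeta$. Summing and using $|E_2(0)-1|\le\zeta$ gives

$$\Big|\sum_{i=0}^IW_i+E_2(z_{I+1})-1\Big|\preceq5T\zeta,\qquad 0\le I\le2T+1. \tag{7}$$

All terms are SOS, so

$$0\preceq F\preceq1+5T\zeta-W_0. \tag{8}$$

Averaging and using (6) gives $-\delta/4\preceq p\preceq1$. This proves (3c).

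**Step 3: Exterior condition.** Add the constraint $-h_j\ge0$ for one $j\in J_s$. Successive applications of Lemma 1(3) give
$$S(h_j)\succeq1-\zeta,\quad w_s\succeq\lambda(1-\zeta),\quad t_0\succeq\lambda(1-3\zeta),\quad R_2(t_0)\succeq1-3\zeta.$$
Hence $W_0=R_2(t_0)E_2(0)\succeq1-4\zeta$. By (8) and (6), $F\preceq9T\zeta\le\delta/4$. Averaging proves (3d).

**Step 4: Bellman inequality.** Add the constraint $-h_j\ge0$ for one $j\in J_r$. Then $w_r\succeq\lambda(1-\zeta)$, so $t_1\preceq3\lambda\zeta$. Therefore
$$W_1\preceq R_2(t_1)\preceq t_1\preceq3\lambda\zeta.$$

Use primes for the quantities built from the initial state $x_1$ and the realization $(\theta_1,\theta_2,\dots)$. Then $t_i'=t_{i+2}$, and $z_{2k+1}=z'_{2k-1}+t_0+t_1$ for $k\ge1$.

Apply (5) with $s=z'_{2k-1}$ and $t=t_0+t_1$. Since $R_2(t)E_2(s)$ is SOS,
$$E_2(z_{2k+1})\preceq E_2(z'_{2k-1})+\zeta.$$
Multiply by $R_2(t_{2k+1})$, which is SOS and satisfies $R_2(t_{2k+1})\preceq1$. This gives $W_{2k+1}\preceq W'_{2k-1}+\zeta$ for $1\le k\le T$.

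The last term of $F'$ is SOS, and its degree is controlled by Assumption 3 at time $T+1$. Hence
$$F\preceq\gamma F'+(3\lambda+T)\zeta.$$
By independence, $\mathbb E_\pi F'=P(\mathbb E_\pi F)$. With (6), we obtain

$$\gamma Pp-p\succeq\frac{(1-\gamma)\delta}4-(3\lambda+T)\zeta\ge\frac{\delta^2}{32T}. \tag{9}$$

This proves (3b).

**Step 5: Initial-state condition.** For $k_*\le T$, define the SOS polynomial
$$H=\sum_{k\le k_*}\sum_{j\in J_s}S(h_j(x_k))+\sum_{j\in J_r}S(h_j(x_{k_*})).$$
It has at most $2mT$ terms. We have $W_{2k}\preceq t_{2k}\preceq\lambda w_s(x_k)$.

On $[0,\lambda]$, convexity of $e^{-t}$ gives $E_2(t)\le2\zeta+1-t/\lambda$. Together with (5), this yields
$$E_2(z_{2k_*+2})\preceq E_2(t_{2k_*+1})+\zeta\preceq3\zeta+1-E_1(w_r(x_{k_*}))\preceq4\zeta+w_r(x_{k_*}).$$
Insert these bounds in (7) with $I=2k_*+1$. Since $1-\delta/4\le\gamma^T\le1$,

$$F\succeq1-\frac\delta4-9T\zeta-\lambda^2H. \tag{10}$$

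Let $\pi$ be successful from $y\in\mathcal X_0$ at time $k_*$. Then $H(y)\le2mT\zeta$, so $F(y,\pi)\ge1-3\delta/8$ by (6). For all other $\pi$, we have $F(y,\pi)\ge0$. Since $\epsilon+\delta\le1$,
$$p(y)\ge(\epsilon+\delta)(1-3\delta/8)-\delta/4\ge\epsilon+3\delta/8.$$
Thus $p$ is a barrier function.

For a single initial state, write $p-p(y)=\sum_i(x_i-y_i)q_i$ and $4q_i=(q_i+1)^2-(q_i-1)^2$. This gives (3a) at level $2d$. ∎

## 4 Computation via Sum-of-Squares Programming

Theorem 1 gives $p>\epsilon$ on $\mathcal X_0$. Putinar's theorem would certify this inequality, but with no dimension-free bound. We now construct a certificate directly. Throughout this section, the domain is the cube.

**Assumption 4.** The domain is the cube. The set $G_0$ consists of concave polynomials of degree at most two. It includes $\rho^2-\|x-x^\circ\|_2^2$ for some $\rho\ge1$ and $x^\circ\in\widehat{\mathcal X}$.

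This covers ellipsoids, boxes, polytopes and their intersections, with a redundant ball constraint added as in [1].

### 4.1 Localization

We first certify a Lipschitz bound.

**Lemma 4.** Let $|q|\preceq_\Delta1$ and $L=2\Delta^2$. Then $|\nabla q(u)\cdot v|\preceq_\Delta L$ in the variables $(u,v)$, with cube constraints on both. In particular, $q$ is $L$-Lipschitz on the cube for $\|\cdot\|_\infty$.

*Proof.* For $t\in[0,1]$,
$$1-((1-t)u_i+tv_i)^2=(1-t)(1-u_i^2)+t(1-v_i^2)+t(1-t)(u_i-v_i)^2.$$
Substitution therefore gives $|q((1-t)u+tv)|\preceq_\Delta1$.

By Markov's inequality and the Hahn–Banach theorem, differentiation at $t=0$ of polynomials of degree at most $\Delta$ is integration against a signed measure on $[0,1]$ of total variation at most $L$. Hence $|\nabla q(u)\cdot(v-u)|\preceq_\Delta L$. Replace $v$ by $-v$, subtract, and divide by two. ∎

Let $\alpha,\kappa\in(0,1/2]$. There is a square $U$ of degree $O(\alpha^{-1}\log(1/\alpha\kappa))$ such that

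$$U(z)\le1\ \text{ and }\ |z|(1-U(z))\le2\alpha\ \text{ on }[-2,2],\qquad U(z)\le\kappa z^2\ \text{ on }[-\alpha,\alpha]. \tag{11}$$

To see this, use Lemma 3(1), rescaled to $[-2,2]$, to get $Q$ with $Q\le\zeta'$ for $|z|\le\alpha$ and $Q\ge1-\zeta'$ for $|z|\ge2\alpha$. Put $U=(Q-Q(0))^2$. On $[-\alpha,\alpha]$, Markov's inequality gives $|Q'|\le(\deg Q)^2\zeta'/\alpha$. So (11) holds when $\zeta'$ is a sufficiently high fixed power of $\alpha\kappa$.

For a point $y$ of the cube, define the SOS polynomial
$$\Phi_y(x)=\sum_{i=1}^nU(x_i-y_i).$$
It approximately counts the coordinates in which $x$ is far from $y$. If $|q|\preceq_\Delta1$, then

$$|q(x)-q(y)|\preceq_{O(\Delta\deg U)}2L(\alpha+\Phi_y). \tag{12}$$

Indeed, put $z=x-y$ and $u=y+tz$. Lemma 4 with $v_i=z_i(1-U(z_i))/(2\alpha)$ bounds $\sum_i\partial_iq(u)z_i(1-U(z_i))$ by $2L\alpha$. With $v=(z_i/2)e_i$, it bounds $\partial_iq(u)z_i$ by $2L$. Multiply the latter bounds by the squares $U(z_i)$, add everything, and integrate over $t\in[0,1]$.

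The next lemma gives an approximate SOS partition of unity whose terms are concentrated near points of the cube.

**Lemma 5.** Suppose that Assumption 4 holds, and let $\alpha,\xi\in(0,1/2]$. There are $U$ satisfying (11) for some $\kappa$, finitely many SOS polynomials $B_\omega$, and points $y_\omega$ of the cube with the following properties. For $Z=\sum_\omega B_\omega$, the polynomial $Z-1$ is SOS, and

$$Z-1\preceq\xi,\qquad\sum_\omega B_\omega\Phi_{y_\omega}\preceq\xi$$

using $G\cup G_0$. The levels and the degrees of the $B_\omega$ are $O(\rho^2\alpha^{-6}\log^2(\rho/\alpha\xi))$. Moreover, $\deg U=O(\alpha^{-1}\log(\rho/\alpha\xi))$.

*Proof.*

**Step 1: Weights.** Let $\kappa$ be a sufficiently high fixed power of $\alpha\xi/\rho$. Put
$$N=\lceil C\rho^2\alpha^{-6}\log(2/\kappa)\rceil,\qquad k=\lceil\log(1/\kappa)\rceil.$$
Define
$$s_i=\frac{x_i-x_i^\circ}2,\quad b_{i,\pm}=\frac{s_i^2(1\pm s_i)^2}{4\rho^2},\quad a=\sum_{i,\pm}b_{i,\pm},\quad b_0=1-a+a^{2k}.$$
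All weights $b_{i,\pm}$ and $b_0$ are SOS, because $1-t+t^{2k}>0$ on $\mathbb R$. Also,
$$b_{i,+}-b_{i,-}=s_i^3/\rho^2,\qquad b_{i,+}+b_{i,-}\preceq s_i^2/\rho^2,\qquad 0\preceq a\preceq1/4.$$

For a word $\omega$ of length $N$ in the symbols $0$ and $(i,\pm)$, let $B_\omega$ be the product of the corresponding weights. Then $Z=(1+a^{2k})^N$. Thus $Z-1$ is SOS, and $Z-1\preceq2N\kappa\le\xi$.

Let $N_{i,\pm}$ count the symbols $(i,\pm)$ in $\omega$. Put $Y_i=\rho^2(N_{i,+}-N_{i,-})/N$. Let $y_{\omega,i}$ be the projection of $x_i^\circ+2Y_i^{1/3}$ onto $[-1,1]$.

**Step 2: One coordinate.** Fix $i$ and a value $x_i\in[-1,1]$. Draw $M\le N$ independent symbols. Give $(i,\pm)$ the probabilities $b_{i,\pm}$, and give the remaining probability to a neutral symbol. Form $Y_i$ and $y_i$ as above, keeping the denominator $N$. Then
$$\Gamma_M(x_i)=\mathbb E\,U(x_i-y_i)$$
is a univariate polynomial of degree at most $4N+\deg U$.

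If only neutral symbols are drawn, then $x_i-y_i=2s_i$. The complementary event has probability at most $Ns_i^2$. Hence $\mathbb E(x_i-y_i)^2\le8Ns_i^2$. Since $U(z)\le z^2/\alpha^2$ on $[-2,2]$,

$$\Gamma_M\le8N\alpha^{-2}s_i^2. \tag{13}$$

Now take $M=N$, and let $\varepsilon_i=\mathbb P(|x_i-y_i|>\alpha)$. Because $|u-v|^3\le4|u^3-v^3|$, this event implies $|Y_i-s_i^3|>\alpha^3/32$. The variable $Y_i$ is an average of $N$ independent variables with mean $s_i^3$, bounded by $\rho^2$, and with variance at most $\rho^2$. Bernstein's inequality gives $\varepsilon_i\le\kappa$.

We also have $\varepsilon_i\le N^2s_i^4$. For $|s_i|>\alpha/4$, the right side is at least one. For $|s_i|\le\alpha/4$, the event requires at least two non-neutral symbols, because $\rho^2/N\le\alpha^3/64$.

The geometric mean of the two bounds gives $\varepsilon_i\le N\sqrt\kappa\,s_i^2$. By (11),

$$\Gamma_N\le8N\kappa s_i^2+\varepsilon_i\le9N\sqrt\kappa\,s_i^2. \tag{14}$$

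Both (13) and (14) are univariate inequalities on $[-1,1]$, so Lemma 1(3) certifies them.

**Step 3: Summation.** The weights of the symbols other than $(i,\pm)$ add up to $1-b_{i,+}-b_{i,-}+a^{2k}$. The binomial theorem therefore gives
$$\sum_\omega B_\omega U(x_i-y_{\omega,i})=\sum_{l=0}^N\binom Nl a^{2kl}\,\Gamma_{N-l}(x_i).$$
Use (14) for $l=0$ and (13) otherwise, and sum over $i$. Since $\sum_is_i^2\preceq\rho^2/4$,
$$\sum_\omega B_\omega\Phi_{y_\omega}\preceq\big(9N\sqrt\kappa+8N\alpha^{-2}(Z-1)\big)\sum_is_i^2\preceq\big(9N\sqrt\kappa+16N^2\kappa\alpha^{-2}\big)\frac{\rho^2}4\le\xi.$$
The last inequality holds by the choice of $\kappa$. All levels are $O(kN+\deg U)$. ∎

### 4.2 Completeness at a Dimension-Free Level

**Theorem 2 (The full SOS program).** Under Assumptions 1–4, the barrier function of Theorem 1 satisfies (3a)–(3d) at level

$$\ell=O\Big(d+\rho^2\,\frac{\Delta^{12}}{\eta^6}\,\log^2\frac{2\rho\Delta mT}{\eta\delta}\Big).$$

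*Proof.* Only (3a) remains. With $\lambda$ as in Theorem 1 and $L=2\Delta^2$, put
$$\alpha=\frac\eta{24L},\qquad K=\frac{16\lambda^2mTL}\eta,\qquad\xi=\frac\delta{4(K+1)}.$$
Take $U,B_\omega,y_\omega$ from Lemma 5. All inequalities below may use $G\cup G_0$. We claim that every point $y$ of the cube satisfies

$$p-\epsilon\succeq3\delta/8-K\Phi_y \tag{15}$$

at level $O(d+\Delta\deg U)$.

**Step 1: Points near $\mathcal X_0$.** Suppose that $\|y-y'\|_\infty\le4\alpha$ for some $y'\in\mathcal X_0$. Let $\pi$ be successful from $y'$ at time $k_*$, and let $S(q)$ be a term of $H$ in (10). Then $q(y')\ge\eta$. Lemma 4 and (12) give
$$q\succeq3\eta/4-2L\Phi_y.$$

On $[-1,1]$ we have $S(t)(4t/\eta-2)\le4\zeta/\eta$, which can be written as
$$S(t)\le\frac{4\zeta}\eta+\frac4\eta S(t)\Big(\frac{3\eta}4-t\Big).$$
Both $S(q)$ and $\Phi_y$ are SOS, and $S(q)\preceq1$. Consequently,
$$S(q)\preceq\frac{4\zeta}\eta+\frac{8L}\eta\Phi_y.$$
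By (10) and (6), $F\succeq1-3\delta/8-K\Phi_y$. For all other realizations, $F\succeq0\succeq-K\Phi_y$. Averaging gives (15).

**Step 2: Points far from $\mathcal X_0$.** Otherwise, convex separation gives $v$ with $\|v\|_1=1$ and $v\cdot(x-y)>4\alpha$ on $\mathcal X_0$.

This inequality has a certificate of level two. Indeed, the minimax theorem on the ball of Assumption 4 gives nonnegative Lagrange multipliers for the other constraints. Slater's condition for that ball gives its multiplier. What remains is a globally nonnegative quadratic, which is SOS.

By (11), $|z|\le2\alpha+2U(z)$ on $[-2,2]$. Hence
$$4\alpha\preceq v\cdot(x-y)\preceq2\alpha+2\Phi_y,$$
so $1\preceq\Phi_y/\alpha\preceq K\Phi_y$. Since $p\succeq-\delta/4$ and $\epsilon+\delta\le1$, this again gives (15).

**Step 3: Gluing.** Multiply (15) for $y_\omega$ by $B_\omega$ and sum. This gives $Z(p-\epsilon)\succeq3\delta/8-K\xi$. Because $Z-1$ is SOS and $p\preceq1$, we also have $(Z-1)(p-\epsilon)\preceq\xi$. Subtracting,
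$$p-\epsilon\succeq3\delta/8-(K+1)\xi\ge0.$$
The level is the sum of the levels in (15) and Lemma 5. ∎

### 4.3 One-Step Hypotheses

For nonlinear systems with $A>1$, Proposition 1 rescales $\eta$ by a factor that is doubly exponential in $T$. The loss comes from trajectories that have already left the safe set. It can be reduced when the inclusion $f(\mathcal X,\Theta)\subseteq\widehat{\mathcal X}$ is certified with room to spare.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold on the cube. Let $A\ge1$ and $D\ge2$. For all $i,j,\theta$, suppose that

- $|h_j|\preceq_D1$ and $|f_i(\cdot,\theta)|\preceq_DA$;
- $|f_i(\cdot,\theta)|\preceq_D1/2$ when the constraints $h_j\ge0$, $j\in J_s$, are added.

Put $\Lambda=\log(2ADmT/\eta\delta)$. Then some barrier function satisfies (3b)–(3d) at level $(ADT\Lambda)^{O(T)}\sqrt m/\eta$. Under Assumption 4, it also satisfies (3a) if the level is increased by $(ADT\Lambda)^{O(T)}\rho^2\eta^{-6}\log^2(2\rho)$.

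*Proof.* Let $\xi=e^{-C_0T\Lambda}$ for a large absolute constant $C_0$. By Lemma 3(1), rescaled to $[-A,A]$, there is a polynomial $\chi(t)=tQ(t)$ of degree $O(C_0AT\Lambda)$ with
$$|\chi|\le1\ \text{on }[-A,A],\qquad|\chi(t)-t|\le\xi\ \text{on }[-1/2,1/2].$$
Put $\tilde f_i=\chi(f_i)$. Then $\tilde f_i^2\preceq_{O(D\deg\chi)}1$, so substituting $\tilde f$ multiplies levels by $O(D\deg\chi)$. Hence $\tilde f$ satisfies Assumption 3 with $\Delta=(CC_0ADT\Lambda)^{T+2}$.

Compare a successful trajectory of $f$ with the trajectory of $\tilde f$ for the same $\pi$. While both are in $\mathcal X$, Lemma 4 shows that their distance in $\|\cdot\|_\infty$ obeys $e_{k+1}\le2AD^2e_k+\xi$. For large $C_0$, induction gives $e_k\le\eta/(4D^2)$ up to the success time. Since each $h_j$ is $2D^2$-Lipschitz, $\tilde f$ satisfies Assumption 2 with clearance $\eta/2$.

Apply Theorem 1 to $\tilde f$, and also Theorem 2 under Assumption 4. Only (3b) depends on the dynamics, so only (3b) must be transferred to $f$.

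We have $|p|\preceq_d1$. Add the safety constraints and apply Lemma 4 to $p$, with $u=(1-t)f+t\tilde f$ and $v=(\tilde f-f)/\xi$. Integration over $t$ gives
$$|p(\tilde f)-p(f)|\preceq_{O(dD\deg\chi)}2d^2\xi.$$
Since $\log d=O(T(\Lambda+\log C_0))$, a large $C_0$ gives $2d^2\xi\le\delta^2/(32T)$. The slack in (9) absorbs this error. ∎

## 5 Lower Bounds

A polynomial barrier function detects only finitely many moments of the disturbance. If another disturbance with the same moments violates the specification, no barrier function of that degree exists.

The *approximate degree* $\widetilde{\deg}\,\Psi$ of $\Psi:\{\pm1\}^N\to\{0,1\}$ is the least degree of a polynomial within $1/3$ of $\Psi$ at every point. We use three published results.

- The majority of $M$ bits has approximate degree $\Omega(M)$ [19].
- For every $\Psi$, $\widetilde{\deg}(\mathrm{OR}_N\circ\Psi)=\Omega(\sqrt N\,\widetilde{\deg}\,\Psi)$ [18, Theorem 1]. By negation, the same holds for AND.
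- For all large $N$, there is an average $\psi$ of signed monomials $x_ix_jx_k$, with distinct indices, such that $\psi\le1/4$ on $\{\pm1\}^N$ and the following holds [21, 22]. Some linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $cN$ has $\widetilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of $x_i^2-1$ and of $\psi-1$.

**Theorem 4.** Let $\epsilon=1/2$. There are systems on the cube, satisfying Assumption 1 and having uniformly bounded transition densities, with the following properties for every $\gamma\in(0,1)$.

1. Let $m\ge2$, $T\ge1$, $\Delta\ge12$ and $\eta\le1/2$ be arbitrary. Some system with one initial state satisfies Assumptions 2 and 3 with $\delta=1/6$, and all its barrier functions have degree $\Omega(\Delta\sqrt{mT}/\eta)$.
2. For every large $\rho$, some system satisfies Assumptions 2–4 with $m=2$, $T=1$, $\Delta=6$, $\eta=1/100$ and $\delta=1/2$, and its SOS program requires level $\Omega(\rho^2)$.
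3. For every $T\ge2$, some quadratic system with one initial state satisfies Proposition 1(1) with $A=1$, has $m=2$ and $\mathbb P_{T,1/2}=1$ on $\mathcal X_0$, and has no barrier function of degree below $2^{T-1}$.

*Proof.* In each case we define a map $f_0$ that preserves the cube, and put
$$f=(1-\sigma)f_0+\sigma\vartheta,$$
where $\vartheta$ is independent and uniform on $[-1/2,1/2]^n$. The transition densities are at most $\sigma^{-n}$.

**Part 1.** Let $D=\lfloor\Delta/12\rfloor$, and let $M$ be the largest odd integer not exceeding $1/(2\eta)$. Consider
$$\Psi=\mathrm{AND}_{(m-1)T}\circ\mathrm{MAJ}_M\circ\mathrm{XOR}_D.$$

Composition with $\mathrm{XOR}_D$ multiplies approximate degree by at least $D$. To see this, average an approximating multilinear polynomial conditionally on the block parities. Only monomials made of whole blocks survive. The first two cited results now give
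$$d_0:=\widetilde{\deg}\,\Psi=\Omega(\Delta\sqrt{mT}/\eta).$$

By linear programming duality, there are probability measures $\mu,\nu$ on the inputs of $\Psi$ that agree on polynomials of degree below $d_0$ and satisfy
$$\mu(\Psi=1)-\nu(\Psi=1)>2/3.$$
Split an input $\theta$ into $T$ blocks $\theta^{(k)}\in\{\pm1\}^{(m-1)MD}$.

The state consists of a clock $u_0,\dots,u_T$ and registers $r_1,\dots,r_T\in\mathbb R^{(m-1)MD}$. With $r_{T+1}=0$, the map $f_0$ is
$$u_0^+=-1,\qquad u_k^+=u_{k-1},\qquad r_k^+=\frac{(1-u_0)^2}4\,r_{k+1}+\frac{(1+u_0)^2}4\,\theta^{(k)}\qquad(1\le k\le T).$$
The target polynomial is $u_T$. The safety polynomials are
$$h_j=\frac1M\sum_{l=1}^M\prod_{e=1}^Dr_{1,j,l,e},\qquad 1\le j\le m-1.$$
The initial state has $u=(1,-1,\dots,-1)$ and all register entries equal to $1$.

For $\sigma=0$, the first disturbance is loaded into the registers and then shifted. At time $k$, $1\le k\le T$, the register $r_1$ equals its $k$-th block. The target polynomial first becomes positive at time $T$. Thus the specification holds exactly when $\Psi(\theta_0)=1$. Up to time $T$, all constraint values have absolute value at least $1/M$.

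For small $\sigma>0$, these values change by at most $1/(2M)$. Under $\mu$ we therefore have $\mathbb P_{T,\eta}>2/3$. Under $\nu$ we have $\mathbb P_{\rm RA}<1/3$.

We next check Assumption 3. The two coefficients in $r_k^+$ are squares whose sum is $(1+u_0^2)/2\preceq_2 1$. Hence every coordinate $q$ of the first iterate satisfies $|q|\preceq_41$. From time one on, $u_0$ does not depend on the initial state. Later coordinates are therefore convex combinations, with constant weights, of earlier coordinates and numbers in $[-1,1]$. They satisfy the same bound.

For a product $q$ of $D$ such coordinates, Lemma 1(2) and telescoping give $q^2\preceq_{12D}1$. Hence $|q|\preceq_{12D}1$, which proves Assumption 3.

Finally, $f$ is affine in $\theta$. If $\deg p<d_0$, then $Pp$ is the same under $\mu$ and $\nu$. A barrier function of such degree for $\mu$ would also be one for $\nu$, contradicting $\mathbb P_{\rm RA}<1/3$.

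**Part 2.** Let $N=\lfloor4\rho^2\rfloor$, and take $\psi$ and $\widetilde{\mathbb E}$ as above. For $(x,z,u)\in\mathbb R^{N+2}$, put
$$f_0=(0,\psi(x),1),\qquad\sigma=1/100,\qquad h_s=(1/16-z)/2,\qquad h_r=u.$$
Let $\mathcal X_0=[-1/2,1/2]^N\times\{(0,-1/2)\}$. Describe it by $1/4-x_i^2$, $\pm z$, $\pm(u+1/2)$ and the ball of radius $\rho$ about its centre.

The form $\psi$ is multilinear and cubic, so $\psi\le1/32$ on $\mathcal X_0$. Hence $\mathbb P_{1,1/100}=1$ there. Assumption 3 follows from $|\psi|\preceq_61$, because all iterates after the first are constant in the initial state.

Suppose that (3a)–(3d) hold with $3\ell\le cN$. The functional
$$\mathcal Lq=\widetilde{\mathbb E}\,q(x/2,0,-1/2)$$
is nonnegative on the cones in (3a) and (3b). It replaces $\psi$ by $1/8$. Therefore
$$\epsilon\le\mathcal Lp\le\gamma\,\mathcal L(Pp)=\gamma\,\mathbb E\,p\big((1-\sigma)(0,1/8,1)+\sigma\vartheta\big).$$
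All points in the last expectation are unsafe. The right side is at most zero by (3d), a contradiction.

**Part 3.** Use the same clock, together with one coordinate for each node of a complete binary tree with $2^{T-1}$ leaves. The map $f_0$ loads $\theta\in\{\pm1\}^{2^{T-1}}$ into the leaves. It replaces every other node by the product of its children. All nodes start at $1$. The safety polynomial is the root coordinate, and the target polynomial is $u_T$.

For $\sigma=0$, the root equals $1$ before time $T$ and equals the product of the entries of $\theta_0$ at time $T$. Let $\mu$ and $\nu$ be uniform on the vectors with product $1$ and $-1$, respectively. For small $\sigma$, they give $\mathbb P_{T,1/2}=1$ and $\mathbb P_{\rm RA}=0$. They agree on polynomials of degree below $2^{T-1}$, so the last argument of Part 1 applies. ∎

Fix $\epsilon=1/2$, $\Delta\ge12$, $\eta\le1/100$ and $\delta\le1/6$. The system in Part 2 also satisfies the assumptions for every larger $T$, and its constraints can be repeated to increase $m$. Theorems 2 and 4 thus show that the worst-case level under Assumptions 1–4 is

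$$\widetilde\Theta\big(\sqrt{mT}+\rho^2\big).$$

## 6 Illustrative Examples

The following families illustrate the bounds. In both, we suppose that Assumption 2 holds.

**Example 1 (Dense dynamics on a ball).** Let
$$f(x,\theta)=F_1x+F_2(x\otimes x)+\theta,\qquad\|F_1\|_{\rm op}+\|F_2\|_{\rm op}+\|\theta\|_2\le1.$$
Take the ball as domain and $\|x\|_2<0.9$ as safe set. Let the target be a smaller ball inside it. Then $m=2$, and Proposition 1(2) applies with $A=1$ after dividing the two constraints by constants at most four.

Theorem 1 gives a barrier function of degree $\widetilde O(2^T/\eta)$ in every dimension. If $F_2=0$, the degree is $\widetilde O(\sqrt T/\eta)$. For one initial state and fixed $T,\eta,\delta$, the SOS program has size polynomial in $n$.

**Example 2 (A bilinear network with box constraints).** Example 1 of [1] is a cascade in which an affine state multiplies a second state. A network version is
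$$y_i^+=\sum_ja_{ij}y_j+\theta_i,\qquad z_i^+=\sum_j(b_{ij}+c_{ij}y_j)z_j+\theta_i'.$$
Suppose that every right-hand side has coefficient norm at most one. Take the cube as domain, and take boxes as safe and target sets. Then $m=O(n)$. The $k$-th iterate has degree at most $k+1$ and coefficient norm at most one, so $\Delta=2T+4$ is admissible.

Theorem 1 gives degree $\widetilde O(T^{3/2}\sqrt n/\eta)$. For fixed $T,\eta,\delta$ and an initial ball of radius at most $n^{1/4}$, Theorem 2 gives a feasible program of size $\exp(\widetilde O(\sqrt n))$. A grid with only two cells per axis has $2^n$ cells.

The exponent $1/2$ cannot be improved for box constraints in general. With $T=D=M=1$, the system in Theorem 4(1) has a box as its safe set and requires degree $\Omega(\sqrt n)$.

## 7 Conclusion

Under the stated margin and normalization assumptions, the worst-case degree of a reach-avoid barrier function is $\widetilde\Theta(\Delta\sqrt{mT}/\eta)$, independent of the state dimension. On a cube, with initial sets described by concave quadratics, the full SOS program also has a dimension-free level. Its dependence on $m$, $T$ and $\rho$ is sharp up to logarithms.

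The powers of $\Delta$ and $\eta$ in the second term of Theorem 2 have not been optimized. On the ball, our dimension-free certificate for the initial constraint covers only single initial states. Finally, we have bounded degrees and program sizes, but not the numerical precision needed to solve the programs.
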